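\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cor}{\operatorname{cor}}

\title{Self-Healing up to the Erasure Limit:\\ Close-loop Networks that Use Their Input as a Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Close-loop control defends a neural network by steering its hidden states toward those seen on clean data. The controller does not know which state is correct for the current input, so it cannot undo a perturbation that imitates another input. We show that the input itself can serve as the missing reference. For every classifier of bit strings computed by a circuit with $s$ nodes and depth $\Delta$, with a fixed number of classes, we construct a network of $O(\Delta\log s)$ ReLU blocks. Each block has one hidden layer, has size $s^{O(\log\log s)}$, and receives an uncorrupted copy of the input. From any bounded vector with a fixed positive correlation with the correct state, a block recovers the next state to any fixed accuracy. With states in the unit ball, the network therefore withstands a white-box attacker who adds a perturbation of norm $\epsilon$ to \emph{every} hidden state, for any fixed $\epsilon<1$. The value $1$ is sharp. Without the reference, the sharp value over all numbers of classes is $1/\sqrt2$. The networks are specially constructed, neurons inside a block are not attacked, and robustness to input perturbations is exactly that of the given classifier.
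\end{abstract}

\section{Introduction}

A deep network is a dynamical system, and a wrong prediction is the end of a trajectory that has gone astray. Chen, Li and Zhang \cite{clz21} proposed to repair the trajectory while it is computed. Their close-loop control adds a state feedback $\pi_t$ to each layer,
\[
x_{t+1}=f\big(x_t,\theta_t,\pi_t(x_t)\big).
\]
The feedback reduces a reconstruction loss $\|\mathcal E_t(x_t)-x_t\|$, where $\mathcal E_t$ is a projection or a shallow auto-encoder fitted to clean states. The aim is a self-healing network \cite{clz22}, in which a simple mechanism at each layer removes the errors that have entered so far.

They also identified the main difficulty. A tracking controller needs a reference trajectory, and none is available during inference. The manifold of all clean states is only a partial substitute. For orthogonal linear layers, their error formula is
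\[
\|\bar x_t-x_t\|^2=\alpha^{2t}\|z^\perp\|^2+\|z^\parallel\|^2,\qquad \alpha<1,
\]
so the part $z^\parallel$ of the perturbation that lies along the manifold is never removed. Their threat model also excludes perturbations of the hidden states. Yet rejecting disturbances that enter along the trajectory is the classical reason to close a loop.

This paper asks how much damage to the hidden states a shallow feedback can repair, when the damage is adversarial and recurs at every layer. The input determines the correct state, so it is a natural reference. It appears to be of little use, however, because computing that state from the input takes the whole preceding network. We show that a single hidden layer can nevertheless \emph{recognize} the correct state, and that this suffices to repair any perturbation whose norm is a fixed fraction, less than one, of the state's norm.

\subsection{Paper Contributions}

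All results concern bit-string inputs and attacks on the states between blocks. The networks have blocks of size $s^{O(\log\log s)}$, where $s$ is the circuit size of the classifier.
\begin{itemize}
\item We construct blocks with one hidden layer that, given the input, recover the trajectory from any fixed positive correlation with it. No bounded perturbation can steer them to a different trajectory (Theorem~\ref{thm:track}).
\item We determine the tolerable perturbation for states in the unit ball. The threshold is $1$ with the input as a reference (Theorem~\ref{thm:one}). Without it, the threshold over all numbers of classes is $1/\sqrt2$ (Theorem~\ref{thm:free}).
\item We obtain Boolean circuits in which any fixed fraction below $1/2$ of the gates in every level may be flipped adversarially. The gates have fan-in $O(\log s\log\log s)$ and reliable access to parities of the input (Theorem~\ref{thm:bool}).
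\end{itemize}

\section{Related Works}

\paragraph{Close-loop Control.}
The error estimates of \cite{clz21,clz22} treat a perturbation of the initial state. Croce et al.\ \cite{croce} found that an adaptive input attack removes most of the empirical gain of the method. We do not analyze that trained defense. We study what shallow feedback can achieve in principle. Simultaneous perturbations of all layers also define the all-layer margin of Wei and Ma \cite{weima}, and feeding the input to every layer is standard in equilibrium models \cite{deq}.

\paragraph{Fault-tolerant Computation.}
Threshold theorems for random noise go back to von Neumann \cite{vn}; see \cite{spielman} for coded computation and \cite{zlokapa} for neural networks. G\'al and Szegedy \cite{gs} allowed an adversary to corrupt a small constant fraction of each level, computed loose versions of symmetric functions, and related the model to probabilistically checkable proofs (PCPs). Anshu et al.\ \cite{anshu} compile arbitrary circuits to tolerate an almost-linear number of adversarial bit errors per step. These schemes correct a small amount of damage, so the damaged state still determines the correct one. Our main theorem works where it does not. We pay with stronger gates, superpolynomial size and a reliable input, so our results do not subsume theirs.

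\paragraph{Proof Checking and List Decoding.}
We use polynomial encodings of computations \cite{bfls,gkr}, proofs with a unique valid form \cite{goldsud}, and approximate list decoding of XOR codes \cite{trevisan,ijkw}. Choosing from a decoded list by a checker appears in \cite{tv}. The closest ideas are the incrementally updated PCPs of Naor, Paneth and Rothblum \cite{npr} and the layer-by-layer reconstruction of Chen and Tell \cite{ct}. The latter checks each list against a trusted description of the previous layer. Here nothing from earlier layers is trusted. Every intermediate state must be checked against the input alone, with so few queries that the procedure fits in one hidden layer.

\section{The Close-loop Control Framework with a Reference}
\label{sec:model}

Let $g:\{0,1\}^d\to\{1,\dots,K\}$ be computed by a Boolean circuit of fan-in two and depth $\Delta\ge1$, with $s\ge16$ nodes including the inputs. The label is written in binary on designated nodes. A ReLU classifier evaluated in fixed-point arithmetic is such a circuit, of size polynomial in its parameter count and word length. All norms are Euclidean, and $e_i$ is the $i$th standard basis vector.

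A network with $T\ge2$ blocks evolves by
\begin{equation}
\label{eq:dyn}
\bar x_1=F_0(a),\qquad \bar x_{t+1}=F_t(\bar x_t+z_t,\,a),\qquad t=1,\dots,T-1,
\end{equation}
where $a$ is the input, $z_t$ is a perturbation and $\bar x_T\in\mathbb R^K$ is the score vector. The block $F_t$ stands for the feedback and the layer together. We require the two to share a single hidden layer:
\[
F_t(x,a)=V_t\operatorname{ReLU}(W_tx+U_ta+b_t)+c_t .
\]
A block has \emph{size at most $W$} if its dimensions and the absolute values of its weights and biases are at most $W$. The network is \emph{reference-free} if $F_t$ does not depend on $a$ for $t\ge1$, as with the state feedback of \cite{clz21}.

\paragraph{Threat Model.}
The attacker knows all weights and has unlimited computing power. It chooses $a$ and every $z_t$. All blocks receive the same $a$. We say that the network \emph{computes $g$ with tolerance $\epsilon$} if two conditions hold for every $a$:
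\begin{enumerate}
\item Without perturbations, all hidden states have norm at most $1$.
\item Whenever $\|z_t\|\le\epsilon$ for all $t$, we have $\|\bar x_T-e_{g(a)}\|\le1/4$.
\end{enumerate}
The first condition fixes the scale. The second implies that $g(a)$ has the largest score.

\paragraph{Challenge of Large Perturbations.}
The midpoint of two orthogonal unit states is at distance $1/\sqrt2$ from both. With a larger budget, the attacker can make the state look more like that of another input than like its own. Projection onto the set of clean states then completes the attack. The attacker can also mix in states that encode the right input and a wrong computation. A block must reject both kinds of imitation, and advance the computation, before the next attack arrives.

\section{Implementation via Self-Certifying States}

This section outlines the construction. Appendix~\ref{app:a} gives the details.

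\paragraph{States That Certify Themselves.}
The values of all gates up to depth $r$ form the unique solution of a quadratic system $y=\bar a+\Theta_r(y,y)$ over a finite field, where $\bar a$ holds the input. We encode the Kronecker product of $\Theta_r$, $y$ and $y$ as a polynomial of degree $O(\log s)$. Some evaluations of this polynomial give products of encodings of the three factors. Others give the encoding of $\Theta_r(y,y)$. A constant number of evaluations therefore tests the entire system.

\paragraph{Updating the Certificate.}
Building the next such polynomial takes $O(\log s)$ steps, and the attacker strikes after each one. We arrange that every unfinished version is also the \emph{only} solution of a constant number of polynomial identities. Uniqueness is important because a block averages many randomized decodings. If several different states were acceptable, the average could be a mixture of small norm.

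\paragraph{Algorithm Flow.}
The hidden state is a fixed tensor power of a binary encoding of these polynomials. One coordinate of the next state is computed as follows.
\begin{enumerate}
\item Produce a list of constantly many candidate words from the perturbed state.
\item Discard the candidates that are far from low-degree polynomials.
\item Test the identities on the remaining candidates, using the input.
\item Compute the coordinate from the first accepted candidate, or return $0$ if there is none.
\end{enumerate}
This reads $M=O(\log s\log\log s)$ bits. We generate each bit from a state coordinate by tossing a coin whose mean is a sine of that coordinate. A product of sines is an average of cosines of linear functions. The expected output can therefore be approximated by one hidden layer, of size polynomial in $2^M$ and the state dimension. The resulting network is deterministic.

\section{Error Analysis}

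\begin{Theorem}
\label{thm:track}
Fix $K\ge2$, $B\ge2$ and $\gamma,\rho\in(0,1)$. There is a constant $C$ such that every classifier $g$ as in Section~\ref{sec:model} has a network with $T\le C\Delta\log s$ blocks of size at most $s^{C\log\log s}$, and unit vectors $h_1(a),\dots,h_T(a)$, with the following properties. We have $h_T(a)=e_{g(a)}$, $\ip{h_t(a)}{h_t(a')}\ge0$ and $\|F_0(a)-h_1(a)\|\le\rho$. For every $a$, every $1\le t<T$ and every $\|x\|\le B$,
\begin{align}
\min_{0\le\lambda\le1}\|F_t(x,a)-\lambda h_{t+1}(a)\|&\le\rho, \label{eq:sound}\\
\|F_t(x,a)-h_{t+1}(a)\|&\le\rho\qquad\text{if }\ip{x}{h_t(a)}\ge\gamma. \label{eq:heal}
\end{align}
All these block outputs have norm at most $1$. There are also blocks $\mathcal E_t$ with the same size bound that satisfy (\ref{eq:sound}) and (\ref{eq:heal}) with $h_t(a)$ in place of $h_{t+1}(a)$.
\end{Theorem}

The proof is in Appendix~\ref{app:a}. The theorem has three immediate consequences.
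\begin{itemize}
\item \textbf{Imitation of another input is repaired.} With $\gamma=0.01$, the state $0.01\,h_t(a)+0.99\,h_t(a')$ is sent to within $\rho$ of $h_{t+1}(a)$, for every $a'$.
\item \textbf{The trajectory cannot be redirected.} Even if the state is replaced by an arbitrary vector of norm at most $B$, the output stays within $\rho$ of the segment from $0$ to the correct state. In particular, no wrong class gets a score above $\rho$.
\item \textbf{The reconstruction loss bounds the tracking error.} For a unit vector $x$,
\[
\|x-h_t(a)\|\le2\|\mathcal E_t(x,a)-x\|+2\rho .
\]
Indeed, $\|x-\lambda h_t(a)\|\le r$ forces $1-\lambda\le r$. So no unit state far from the correct one has a small loss.
\end{itemize}

\begin{Theorem}
\label{thm:one}
\begin{enumerate}
\item Fix $K$ and $\epsilon<1$. Every classifier $g$ as in Section~\ref{sec:model} is computed with tolerance $\epsilon$ by $O(\Delta\log s)$ blocks of size $s^{O(\log\log s)}$. For any fixed $\rho>0$ one can also ensure $\|\bar x_t-h_t(a)\|\le\rho$ at every layer, under every admissible attack.
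\item Let $d$ be even, and let $g$ be the inner product modulo $2$ of the two halves of the input, so that $s=O(d)$. A network of any depth that computes $g$ with tolerance $\epsilon\ge1$ has a block of size at least $2^{d/32}/(4\sqrt d)$.
\end{enumerate}
\end{Theorem}

The error does not grow with depth, although the attacker receives a new budget at each layer. This theorem and the next two are proved in Appendix~\ref{app:b}.

\section{Comparisons}

\paragraph{Comparison with Reference-free Control.}
A controller that sees only the state has a strictly smaller threshold, however much computation it uses.

\begin{Theorem}
\label{thm:free}
\begin{enumerate}
\item Fix $K$ and $\epsilon<1/\sqrt2$. Every classifier $g$ as in Section~\ref{sec:model} is computed with tolerance $\epsilon$ by a reference-free network of $O(\Delta\log s)$ blocks of size $s^{O(\log\log s)}$.
\item If $g$ takes $K\ge2$ values and a reference-free network computes it with tolerance $\epsilon$, then $\epsilon^2<K/(2K-2)$. This holds even if the $F_t$ are arbitrary maps. Hence part 1 fails for every $\epsilon>1/\sqrt2$ once $K$ is large enough.
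\end{enumerate}
\end{Theorem}

\paragraph{Comparison with Unique Decoding.}
A binary code with many codewords cannot be uniquely decoded from a fixed fraction of errors above $1/4$. Computation with a reference can continue well beyond that point.

\begin{Theorem}
\label{thm:bool}
Fix $\gamma\in(0,1/2)$ and let $K=2$. Every $g$ as in Section~\ref{sec:model} has a deterministic Boolean circuit with $O(\Delta\log s)$ levels of $s^{O(\log\log s)}$ gates, with the following properties. Each gate is a function of $O(\log s\log\log s)$ bits, which are outputs of the previous level or uncorrupted parities of the input. If an adversary flips at most a fraction $1/2-\gamma$ of the outputs in every level, the majority of the last level is $g(a)$.
\end{Theorem}

\section{Conclusion}

A block with one hidden layer can use the input to recognize the correct hidden state, even when it is too small to compute that state. This raises the tolerance of close-loop networks from $1/\sqrt2$ to the erasure limit $1$. These are existence results with large constants, and they give no guarantee for a network produced by training. We leave open whether one-hidden-layer blocks of polynomial size reach the threshold $1$, and whether real inputs can be handled without rounding.

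\begin{thebibliography}{99}
\small
\bibitem{anshu} A. Anshu, N. P. Breuckmann, L. Golowich, Q. T. Nguyen, U. Vazirani. Classical adversarial fault-tolerance and PCPs. FOCS, 2026. arXiv:2608.16860.
\bibitem{bfls} L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. STOC, 1991.
\bibitem{deq} S. Bai, J. Z. Kolter, V. Koltun. Deep equilibrium models. NeurIPS, 2019.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
\bibitem{ct} L. Chen, R. Tell. Hardness vs randomness, revised: uniform, non-black-box, and instance-wise. FOCS, 2021.
\bibitem{clz21} Z. Chen, Q. Li, Z. Zhang. Towards robust neural networks via close-loop control. ICLR, 2021. arXiv:2102.01862.
\bibitem{clz22} Z. Chen, Q. Li, Z. Zhang. Self-healing robust neural networks via closed-loop control. JMLR, 2022. arXiv:2206.12963.
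\bibitem{croce} F. Croce, S. Gowal, T. Brunner, E. Shelhamer, M. Hein, T. Cemgil. Evaluating the adversarial robustness of adaptive test-time defenses. ICML, 2022.
\bibitem{fs} K. Friedl, M. Sudan. Some improvements to total degree tests. ISTCS, 1995.
\bibitem{gs} A. G\'al, M. Szegedy. Fault tolerant circuits and probabilistically checkable proofs. Structure in Complexity Theory, 1995.
\bibitem{gemsud} P. Gemmell, M. Sudan. Highly resilient correctors for polynomials. Inf. Process. Lett., 1992.
\bibitem{goldsud} O. Goldreich, M. Sudan. Locally testable codes and PCPs of almost-linear length. J. ACM, 2006.
\bibitem{gkr} S. Goldwasser, Y. T. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. STOC, 2008.
\bibitem{hajnal} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, G. Tur\'an. Threshold circuits of bounded depth. J. Comput. Syst. Sci., 1993.
\bibitem{ijkw} R. Impagliazzo, R. Jaiswal, V. Kabanets, A. Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. SIAM J. Comput., 2010.
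\bibitem{npr} M. Naor, O. Paneth, G. Rothblum. Incrementally verifiable computation via incremental PCPs. TCC, 2019.
\bibitem{rankin} R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. Proc. Glasgow Math. Assoc., 1955.
\bibitem{spielman} D. Spielman. Highly fault-tolerant parallel computation. FOCS, 1996.
\bibitem{trevisan} L. Trevisan. List-decoding using the XOR lemma. FOCS, 2003.
\bibitem{tv} L. Trevisan, S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. Comput. Complexity, 2007.
\bibitem{vn} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.
\bibitem{weima} C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020.
\bibitem{zlokapa} A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, I. L. Chuang. Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.
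\end{thebibliography}

\appendix

\section{Error Estimation for the Controlled Network}
\label{app:a}

\paragraph{Preliminaries.}
Distances between words, and between functions on a finite set, are relative Hamming distances. Implied constants may depend on $K,B,\gamma,\rho$ and the tensor power $k$, but not on the circuit. Put $m=\lceil\log_2(s+1)\rceil$ and $D=3m$.

For $f:\F^\nu\to\F$, let $\delta(f)$ be the expected distance of $\lambda\mapsto f(v+\lambda v')$ from the univariate polynomials of degree at most $D$, where $v,v'\in\F^\nu$ are uniform. We use the following form of the low-degree test.

\begin{Fact}[Friedl and Sudan \cite{fs}]
\label{fact}
There are absolute constants $c_0\ge6$ and $0<\eta\le1/100$ with the following property. If $\F$ is a finite field with $|\F|\ge c_0D$ and $f:\F^\nu\to\F$ has $\delta(f)\le3\eta$, then $f$ is within distance $1/100$ of a polynomial of total degree at most $D$.
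\end{Fact}

Let $q$ be the least power of two with $q\ge c_0D$, and let $\F=\F_q$.

\subsection{The Self-Certifying Trajectory}

Label the circuit nodes by distinct nonzero strings in $\{0,1\}^m$. Let $\bar a\in\F^{\{0,1\}^m}$ have entry $1$ at the zero string, the input bits at the input nodes, and $0$ elsewhere. Each gate is a polynomial of degree at most two over $\F_2$ in its predecessors. It is therefore a quadratic form in its predecessors and the constant entry.

Let $\Theta_r(i,\cdot,\cdot)$ be a coefficient matrix of this form if $i$ is a gate of depth at most $r$, and zero otherwise. Write $\Theta(y,y)_i=\sum_{p,p'}\Theta(i,p,p')y_py_{p'}$. By induction on depth,
\begin{equation}
\label{eq:fix}
y=\bar a+\Theta_r(y,y)
\end{equation}
has exactly one solution $y^r$ over $\F$. It holds the true values of the nodes of depth at most $r$, and $0$ at deeper gates. Moreover, $\Theta_0=0$, $y^0=\bar a$, and
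\begin{equation}
\label{eq:next}
y^{r+1}=\bar a+\Theta_{r+1}(y^r,y^r).
\end{equation}

\paragraph{Arrays as Polynomials.}
An array $Y$ indexed by $b$ strings in $\{0,1\}^m$ can be regrouped, bit position by bit position, as an array indexed by $(\iota_1,\dots,\iota_m)\in(\{0,1\}^b)^m$. Define
\[
Y[v]=\sum_{\iota}Y_\iota\prod_{l=1}^m v_{l,\iota_l},\qquad v=(v_1,\dots,v_m),\quad v_l\in\F^{2^b}.
\]
This is a bijection between arrays and polynomials that are homogeneous linear in each $v_l$. Below, a map defined on one $v_l$ acts on $v$ by acting on every $v_l$.

Given $\Theta$ and $y$, define the array $Z(i,p,p',o,o')=\Theta(i,p,p')\,y_o\,y_{o'}$. Its variables lie in $\F^{32}=\F^8\otimes\F^2\otimes\F^2$, whose coordinates are indexed by five bits. Define linear maps $c:\F^2\to\F^{32}$ and $\kappa:\F^{32}\to\F^2$ by
\[
c(\xi)_{b_1b_2b_3b_4b_5}=\xi_{b_1}\mathbf 1[b_2=b_4]\,\mathbf 1[b_3=b_5],\qquad \kappa(u)_b=u_{b0000}.
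\]
Then $\kappa\circ c$ is the identity. For $u\in\F^{32}$, let $\alpha(u)$, $\beta(u)$ and $\beta'(u)$ be its first eight, next two and following two coordinates. Put $R(u)=\alpha(u)\otimes\beta(u)\otimes\beta'(u)$. Each basis vector $e_b$ of $\F^{32}$ equals $R(\zeta_b)$ for some $\zeta_b$. Expanding the sums gives
\begin{equation}
\label{eq:two}
Z[R(v)]=\Theta[\alpha(v)]\;y[\beta(v)]\;y[\beta'(v)],\qquad Z[c(\xi)]=\Theta(y,y)[\xi].
\end{equation}

For $0\le j\le m$, call a polynomial $H$ a \emph{$j$-lift} of $G$ if the following polynomial identities hold:
\begin{align}
H(\lambda_1v_1,\dots,\lambda_jv_j,v_{j+1},\dots,v_m)&=\lambda_1\cdots\lambda_j\,H(v),\label{eq:hom}\\
H(R(v_1),\dots,R(v_j),v_{j+1},\dots,v_m)&=G(v).\label{eq:lift}
\end{align}

\begin{Lemma}
\label{lem:lift}
The unique $j$-lift of $\Theta[\alpha(v)]\,y[\beta(v)]\,y[\beta'(v)]$ is
\[
H_j(\Theta,y)(v)=Z[v_1,\dots,v_j,R(v_{j+1}),\dots,R(v_m)].
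\]
It has degree at most $D$. For $j<m$,
\begin{equation}
\label{eq:step}
H_{j+1}(\Theta,y)(v)=\sum_{b}v_{j+1,b}\,H_j(\Theta,y)(v_1,\dots,v_j,\zeta_b,v_{j+2},\dots,v_m).
\end{equation}
\end{Lemma}

\begin{proof}
By (\ref{eq:two}), $H_j$ is a $j$-lift. Its degree is at most $j+3(m-j)$. For any $j$-lift $H$ of any $G$, identity (\ref{eq:hom}) says that each monomial has degree exactly one in each of $v_1,\dots,v_j$. Thus $H$ is determined by the polynomials $H(e_{b_1},\dots,e_{b_j},v_{j+1},\dots,v_m)$. By (\ref{eq:lift}), these equal $G(\zeta_{b_1},\dots,\zeta_{b_j},v_{j+1},\dots,v_m)$, which proves uniqueness. Finally, (\ref{eq:step}) is linearity of $Z[\cdot]$ in its $(j+1)$st argument.
\end{proof}

A \emph{tuple} $Q=(Q^0,Q^1,Q^2,Q^3)$ consists of four polynomials of total degree at most $D$ on $\F^{32m}$. A \emph{value} of $Q$ is a vector $Q(v)\in\F^4$.

\begin{Lemma}
\label{lem:traj}
Let $T=2\Delta(m+1)+1$. There are tuples $Q_1(a),\dots,Q_{T-1}(a)$ with the following properties.
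\begin{enumerate}
\item Each value of $Q_1(a)$ is computed from three values of $\bar a[\cdot]$.
\item For $t<T-1$, each value of $Q_{t+1}(a)$ is computed from $O(1)$ values of $Q_t(a)$. The label $g(a)$ is computed from $O(1)$ values of $Q_{T-1}(a)$.
\item For each $t$ there is a randomized test that reads $O(1)$ values of a tuple $Q$ and one value of $\bar a[\cdot]$. It always accepts $Q_t(a)$, and rejects every other tuple with probability at least $1/2$.
\end{enumerate}
These procedures depend on $a$ only through the values read. The points they read do not depend on those values.
\end{Lemma}

\begin{proof}
The trajectory has rounds $r=0,\dots,\Delta-1$, each with two halves. In each half, $j$ runs from $0$ to $m$. Throughout round $r$, we set $Q^0(v)=\bar a[\kappa(v)]$ and $Q^1=H_m(\Theta_r,y^r)$. The other entries are
\[
(Q^2,Q^3)=
\begin{cases}
\big(H_j(\Theta_{r+1},y^r),\ 0\big)&\text{in the first half},\\
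\big(H_m(\Theta_{r+1},y^r),\ H_j(\Theta_{r+1},y^{r+1})\big)&\text{in the second half}.
\end{cases}
\]
For an arbitrary tuple and $i\in\{1,2\}$, define
\[
Y^i(\xi)=(Q^0+Q^i)(c(\xi)),\qquad G^i_r(v)=\Theta_r[\alpha(v)]\;Y^i(\beta(v))\;Y^i(\beta'(v)).
\]
A value of $G^i_r$ needs only two values of $Q$, because $\Theta_r$ is fixed by the circuit. Along the trajectory, (\ref{eq:fix}) and (\ref{eq:two}) give $Y^1=y^r[\cdot]$. Once $Q^2$ has reached $H_m$, (\ref{eq:next}) gives $Y^2=y^{r+1}[\cdot]$.

\emph{Part 1.} The first tuple is $(\bar a[\kappa(v)],\,0,\,\Theta_1[\alpha(v)]\,\bar a[\beta(v)]\,\bar a[\beta'(v)],\,0)$.

\emph{Part 2.} Within a half, use (\ref{eq:step}) and copy the other entries. To start the second half, set $Q^3=G^2_{r+1}$. To start the next round, replace $Q$ by $(Q^0,Q^3,G^2_{r+2},0)$. In the last tuple, $Y^2=y^\Delta[\cdot]$. Its values at tuples of basis vectors are the entries of $y^\Delta$, which include the label.

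\emph{Part 3.} In round $r$, at index $j$, consider these conditions.
\begin{enumerate}
\item[(i)] $Q^0(v)=\bar a[\kappa(v)]$.
\item[(ii)] $Q^1$ is an $m$-lift of $G^1_r$.
\item[(iii)] In the first half, $Q^2$ is a $j$-lift of $G^1_{r+1}$ and $Q^3=0$. In the second half, $Q^2$ is an $m$-lift of $G^1_{r+1}$ and $Q^3$ is a $j$-lift of $G^2_{r+1}$.
\end{enumerate}
The tuple $Q_t(a)$ satisfies them. Conversely, suppose that $Q$ does. By (i) and the identity (\ref{eq:hom}) in (ii), $Y^1$ is homogeneous linear in each $\xi_l$. Hence $Y^1=y[\cdot]$ for some array $y$. Lemma~\ref{lem:lift} gives $Q^1=H_m(\Theta_r,y)$. Substituting this into the definition of $Y^1$ and using (\ref{eq:two}) gives $y=\bar a+\Theta_r(y,y)$. Thus $y=y^r$, and $Q^1$ is correct. Now (iii) and Lemma~\ref{lem:lift} determine $Q^2$ and then $Q^3$. So $Q=Q_t(a)$.

The conditions consist of at most seven polynomial identities, each of degree at most $3D\le q/2$. Test each at a uniformly random point. By the Schwartz--Zippel lemma, a false identity is detected with probability at least $1/2$.
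\end{proof}

\subsection{Recovery from Weak Correlation}

Fix an inner code $\F^4\to\{\pm1\}^\ell$ with $\ell=O(\log q)$ and all pairwise distances in $[1/4,1/2]$. Such a code exists by Hoeffding's inequality and a union bound: take independent entries equal to $-1$ with probability $1/4$. Encoding every value of a tuple $Q$ gives a word $w(Q)\in\{\pm1\}^J$, where $J=\F^{32m}\times\{1,\dots,\ell\}$. For an odd constant $k$, define
\[
X(Q)=w(Q)^{\otimes k}\in\{\pm1\}^{n},\qquad n=|J|^k=s^{O(\log\log s)},\qquad h(Q)=X(Q)/\sqrt n .
\]
Note that $n\ge d$. Distinct tuples differ on at least half of the points, so their words are at distance between $1/8$ and $1/2$. Therefore
\begin{equation}
\label{eq:orth}
0\le\ip{h(Q)}{h(Q')}\le(3/4)^k\qquad(Q\ne Q').
\end{equation}

Our algorithms make two kinds of queries. A \emph{sample query} to $\mu\in[-1,1]^n$ at $S\in J^k$ returns a fresh independent sign with mean $\mu_S$. A \emph{parity query} returns $(-1)^{\ip{p}{a}}$ for a chosen $p\in\{0,1\}^d$. A value of $\bar a[\cdot]$ is an $\F_2$-affine function of $a$, so it costs $\log_2q$ parity queries. Write $\cor(\mu,Q)=\ip{\mu}{X(Q)}/n$.

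A \emph{candidate} is a random word $\tilde w\in\{\pm1\}^J$ generated as follows. Choose $j\in\{1,\dots,k\}$ uniformly. Then choose $U\in J^{k-j}$, prefixes $P_1,\dots,P_k\in J^{j-1}$ and signs $\sigma_1,\dots,\sigma_k$, all uniformly and independently. For each $i\in J$, let $\tilde w(i)$ be the sign of
\[
A(i)=\frac1k\sum_{l=1}^k\sigma_l\cdot\big(\text{a sample of $\mu$ at }(P_l,i,U)\big).
\]
The next lemma is an elementary version of XOR-code list decoding \cite{trevisan,ijkw}.

\begin{Lemma}
\label{lem:xor}
If $\cor(\mu,Q)\ge\gamma$, then with probability at least $\gamma2^{-k}/(8k)$ a candidate is within distance $40/(\gamma^3k)$ of $w=w(Q)$.
\end{Lemma}

\begin{proof}
For $0\le j\le k$ and $U\in J^{k-j}$, let $\mu_j(U)=\E_{P\in J^j}[\mu_{(P,U)}\,w^{\otimes j}(P)]$. Since $\mu_j(U)=\E_i[w(i)\mu_{j-1}(i,U)]$,
\[
\E_{i,U}\big(\mu_{j-1}(i,U)-w(i)\mu_j(U)\big)^2=\E\mu_{j-1}^2-\E\mu_j^2 .
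\]
The right sides sum to at most $1$, so one of them is at most $1/k$. That $j$ is chosen with probability $1/k$.

We have $|\mu_j|\le1$ and $\E|\mu_j|\ge\mu_k\ge\gamma$. Hence $|\mu_j(U)|\ge\gamma/2$ with probability at least $\gamma/2$. By Markov's inequality, with probability at least $\gamma/4$ this holds together with
\[
\E_i\big(\mu_{j-1}(i,U)-w(i)\mu_j(U)\big)^2\le4/(\gamma k).
\]
Fix such a $U$, and let $\sigma$ be the sign of $\mu_j(U)$. With probability $2^{-k}$ we have $\sigma_l=\sigma\,w^{\otimes(j-1)}(P_l)$ for all $l$. Given this event, the prefixes remain uniform and independent. Then $A(i)$ has mean $\sigma\mu_{j-1}(i,U)$ and variance at most $1/k$, so
\[
\E_i\,\E\big(A(i)-w(i)|\mu_j(U)|\big)^2\le\frac1k+\frac4{\gamma k}\le\frac5{\gamma k}.
\]
A wrong sign requires a deviation of at least $\gamma/2$. The expected distance of $\tilde w$ from $w$ is thus at most $20/(\gamma^3k)$. It is at most twice this with probability at least $1/2$.
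\end{proof}

Put $X_t(a)=X(Q_t(a))$ for $t<T$, and $X_T(a)=e_{g(a)}$. By Lemma~\ref{lem:traj}, each coordinate of $X_1(a)$ is computed exactly with $O(\log q)$ parity queries.

\begin{Lemma}
\label{lem:local}
Fix $\gamma,\rho\in(0,1)$ and an odd $k\ge320/(\gamma^3\eta)$. For each $1\le t<T$ and each coordinate $S$ of $X_{t+1}$, there is a randomized algorithm with $O(q\log q)$ nonadaptive queries and output $O_S\in\{-1,0,1\}$, such that the following hold for all $a$ and $\mu$.
\begin{enumerate}
\item There is $\lambda\in[0,1]$, independent of $S$, with $|\E O_S-\lambda X_{t+1}(a)_S|\le\rho$.
\item If $\cor(\mu,Q_t(a))\ge\gamma$, then $O_S=X_{t+1}(a)_S$ with probability at least $1-\rho$.
\end{enumerate}
The same holds with target $X_t$ in place of $X_{t+1}$. A variant without parity queries satisfies part 2 under the additional assumption
\begin{equation}
\label{eq:gap}
\cor(\mu,Q_t(a))\ge\cor(\mu,Q')+\gamma\quad\text{for every tuple }Q'\ne Q_t(a).
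\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1: the list.} Call a candidate \emph{good} if it is within $\eta/8$ of $w(Q_t(a))$. Draw $L$ independent candidates. By Lemma~\ref{lem:xor}, a constant $L$ ensures that one is good with probability at least $1-\rho/2$ whenever $\cor(\mu,Q_t(a))\ge\gamma$.

Entries of a candidate are generated when first needed and then stored. In the analysis we may therefore condition on the $L$ complete words. Decoding each group of $\ell$ entries to a nearest inner codeword turns a candidate into a function $f:\F^{32m}\to\F^4$. A group is decoded wrongly only if at least $1/8$ of its entries are wrong. So a good candidate gives a function within $\eta$ of $Q_t(a)$.

\emph{Step 2: the degree test.} For each component of $f$, estimate $\delta$ by reading random lines in full. Discard the candidate if an estimate exceeds $2\eta$. Suppose that all estimates are accurate to within $\eta$. Then good candidates survive. By Fact~\ref{fact}, each component of any survivor is within $1/100$ of a polynomial of degree at most $D$. This polynomial is unique. Call the resulting tuple $Q^f$. For a good candidate, $Q^f=Q_t(a)$.

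We can evaluate $Q^f$ at any point $v$ by line correction \cite{gemsud}. Choose $v'$ uniformly, read a component of $f$ at $v+\lambda v'$ for all $\lambda\ne0$, and evaluate a nearest polynomial of degree at most $D$ at $\lambda=0$. Each point read is uniform. With probability at least $24/25$, fewer than a quarter of them are wrong, and the answer is then correct. Repetition with a plurality vote reduces the error.

\emph{Step 3: the identity test.} Using these evaluations, run the test of Lemma~\ref{lem:traj} repeatedly on each survivor. Accept a survivor if every run accepts.

\emph{Step 4: the output.} If no candidate is accepted, return $0$. Otherwise apply part 2 of Lemma~\ref{lem:traj} to the first accepted tuple. This gives the $k$ values of the next tuple that determine coordinate $S$, or the label if $t=T-1$. For the target $X_t$, read the $k$ values directly.

The possible failures after Step 1 are an inaccurate estimate, acceptance of a tuple other than $Q_t(a)$, and a wrong evaluation. Choose the numbers of lines and tests first, and then the number of repetitions per evaluation. Constants suffice to make the total failure probability at most $\rho/2$.

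In the absence of failure, any acceptance yields the correct output, and every good candidate is accepted. This proves part 2. For part 1, let $\lambda$ be the probability that some candidate is accepted, which does not depend on $S$. The difference between $O_S$ and $X_{t+1}(a)_S$ times the indicator of acceptance is zero without failure, and at most $2$ in absolute value otherwise.

The algorithm reads $O(1)$ lines, at a cost of at most $q\ell k$ sample queries each, and $O(1)$ values of $\bar a[\cdot]$. If it makes the queries of all steps for all candidates, the query positions depend only on its coins.

For the variant, replace Step 3. Estimate $\cor(\mu,Q^f)$ to within $\gamma/3$ for each survivor, using a constant number of uniform coordinates, fresh samples of $\mu$ and line correction. Accept a survivor with the largest estimate. If a good candidate is present and no failure occurs, (\ref{eq:gap}) shows that its tuple is $Q_t(a)$.
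\end{proof}

\subsection{Realization by One Hidden Layer}

The next lemma uses the sampling argument of Maurey and Barron \cite{barron}.

\begin{Lemma}
\label{lem:relu}
Fix $B,\rho>0$ and $\omega\in(0,1]$. For $x\in\mathbb R^n$, put $\mu(x)_S=\sin(\omega\sqrt n\,x_S)$. Let $\Phi(x,a)$ be the expected output of an algorithm that makes $M$ nonadaptive queries to $\mu(x)$ and to parities of $a$, with output in $[-1,1]$. Then a block of size $(2^Mn)^{O(1)}$ approximates $\Phi$ to within $\rho$, for all $\|x\|\le B$ and $a\in\{0,1\}^d$.
\end{Lemma}

\begin{proof}
Fix the coins. The answer sequence $(b_1,\dots,b_M)$ has probability $\prod_i(1+b_i\nu_i)/2$, where each $\nu_i$ is some $\sin(\omega\sqrt n\,x_S)$ or $\cos(\pi\ip pa)$. By the product formula for cosines, this probability is a convex combination of functions
\[
\cos\big(\ip ux+\pi\ip pa+\varphi\big),\qquad\|u\|\le M\sqrt n,\quad p\in\{0,1\}^d,\quad\varphi\in[0,2\pi).
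\]
Here $p$ has been reduced modulo $2$. Multiplication by a number in $[-1,1]$ preserves this form, since adding $\pi$ to $\varphi$ changes the sign. Sum over the $2^M$ sequences and average over the coins. This gives
\[
\Phi(x,a)=2^M\,\E\cos\big(\ip ux+\pi\ip pa+\varphi\big)
\]
for some distribution of $(u,p,\varphi)$.

Replace the expectation by the mean of $N$ independent draws. Both functions are $\Lambda$-Lipschitz in $x$, where $\Lambda=2^MM\sqrt n$. Take a net of the ball with mesh $\rho/(8\Lambda)$ and at most $(1+16B\Lambda/\rho)^n$ points. At a fixed net point and a fixed $a$, the error exceeds $\rho/4$ with probability at most $2\exp(-N\rho^2/(32\cdot4^M))$. By a union bound, some choice with $N=(2^Mn)^{O(1)}$ has error at most $\rho/4$ at all such pairs. Its error on the whole domain is at most $\rho/2$.

Each cosine argument has absolute value at most $BM\sqrt n+\pi d+2\pi$. On this interval, replace the cosine by its piecewise linear interpolant with mesh $\rho2^{-M-1}$. This adds an error of at most $\rho/2$. The interpolant is a constant plus a combination of $(2^Mn)^{O(1)}$ ReLUs with coefficients of absolute value at most $2$. All weights and biases obey the stated bound.
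\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Since $|\sin u-u|\le u^2/2$, every tuple $Q$ satisfies
\begin{equation}
\label{eq:sin}
\big|\cor(\mu(x),Q)-\omega\ip{x}{h(Q)}\big|\le\omega^2\|x\|^2/2 .
\end{equation}
Take $\omega=\gamma/B^2$, $\gamma_1=\gamma^2/(2B^2)$ and $\rho_1=\rho/(6\sqrt K)$. Apply Lemma~\ref{lem:local} with parameters $\gamma_1,\rho_1$. Put $h_t(a)=h(Q_t(a))$ for $t<T$, and $h_T(a)=e_{g(a)}$. The inner products are nonnegative by (\ref{eq:orth}). If $\|x\|\le B$ and $\ip{x}{h_t(a)}\ge\gamma$, then (\ref{eq:sin}) gives $\cor(\mu(x),Q_t(a))\ge\gamma_1$.

Use Lemma~\ref{lem:relu} to approximate each $\E O_S$ to within $\rho_1$, and place these networks side by side. Each output is within $2\rho_1$ of $\lambda X_{t+1}(a)_S$. Under the correlation assumption, it is also within $3\rho_1$ of $X_{t+1}(a)_S$. Divide the outputs by $\sqrt n$, except in the last block, which has $K$ outputs. This gives (\ref{eq:sound}) and (\ref{eq:heal}) with error $\rho/2$.

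The output norm is now at most $1+\rho/2$. Dividing by $1+\rho/2$ puts the output in the unit ball and moves it by at most $\rho/2$. The blocks $F_0$ and $\mathcal E_t$ are obtained in the same way from the algorithms for $X_1$ and $X_t$. Finally, $M=O(q\log q)=O(\log s\log\log s)$, so every block has size $(2^Mn)^{O(1)}=s^{O(\log\log s)}$.
\end{proof}

\section{Proofs of the Threshold Results}
\label{app:b}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Part 1.} Apply Theorem~\ref{thm:track} with $B=2$, $\gamma=(1-\epsilon)/2$ and $\rho\le\min(\gamma,1/4)$. Suppose that $\|\bar x_t\|\le1$ and $\|\bar x_t-h_t(a)\|\le\rho$, as holds for $t=1$. Then $\|\bar x_t+z_t\|\le2$ and
\[
\ip{\bar x_t+z_t}{h_t(a)}\ge1-\rho-\epsilon\ge\gamma .
\]
By (\ref{eq:heal}), both bounds hold at time $t+1$.

\emph{Part 2.} The attacker leaves earlier states alone and sets $z_{T-1}=-\bar x_{T-1}$. The scores become $F_{T-1}(0,a)$. We bound this block by the correlation method of \cite{hajnal}.

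Write $a=(a',a'')$ and $\chi(a)=(-1)^{\ip{a'}{a''}}$. The appropriately ordered difference $\psi$ of the two scores satisfies $\psi\chi\ge1/2$ everywhere. If the block has size at most $W$, then $\psi$ is a combination of a constant and at most $W$ neurons, with coefficients at most $2W$ in absolute value.

The matrix of $\chi$ is a Hadamard matrix. Hence, for uniform $a$ and any $f_1,f_2$,
\[
|\E[f_1(a')f_2(a'')\chi(a)]|\le2^{-d/4}\max|f_1|\max|f_2|.
\]
In one neuron, round the contribution of $a'$ to a multiple of $\tau=2^{-d/8}$. This changes the neuron by at most $\tau$ and leaves at most $5dW/\tau$ possible contributions. The rounded neuron is a sum of that many products $f_1(a')f_2(a'')$, with $f_1$ an indicator and $|f_2|\le2dW$. The correlation of the original neuron with $\chi$ is therefore at most
\[
\tau+10d^2W^22^{-d/4}/\tau\le11d^2W^22^{-d/8}
\]
in absolute value. The constant function obeys the same bound. Thus $1/2\le44d^2W^42^{-d/8}$, which gives the claim.
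\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Part 1.} Choose $\epsilon<\epsilon_1<1/\sqrt2$. Put
\[
b=\tfrac12\big(\tfrac12-\epsilon_1^2\big)\in\big(0,\tfrac14\big],\qquad\omega=b/8,\qquad\gamma_1=\omega b/2 .
\]
Take an odd $k\ge320/(\gamma_1^3\eta)$ so large that, by (\ref{eq:orth}), $r=\|h(Q)-h(Q')\|\ge1/\sqrt2+\epsilon_1$ for all distinct tuples. If $\|x-h(Q)\|\le\epsilon_1$, then $\|x\|\le2$ and
\[
\ip{x}{h(Q)-h(Q')}\ge r^2/2-\epsilon_1r\ge b .
\]
By (\ref{eq:sin}),
\begin{align*}
\cor(\mu(x),Q)-\cor(\mu(x),Q')&\ge\omega b-4\omega^2=\gamma_1,\\
\cor(\mu(x),Q)&\ge\omega(1-\epsilon_1)-2\omega^2\ge\omega/8\ge\gamma_1.
\end{align*}
So the variant in Lemma~\ref{lem:local} applies with $Q=Q_t(a)$. It makes no parity queries, so Lemma~\ref{lem:relu} gives blocks that do not depend on $a$.

Assemble and rescale these blocks as in the proof of Theorem~\ref{thm:track}, with $\rho=\min(\epsilon_1-\epsilon,1/4)$, and build $F_0$ as before. Each $F_t$ with $t\ge1$ maps the $\epsilon_1$-ball about $h_t(a)$ into the unit ball and to within $\rho$ of $h_{t+1}(a)$. Induction on $t$ finishes the proof.

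\emph{Part 2.} This is Rankin's packing argument \cite{rankin}. Choose one input from each class, with first hidden states $u_1,\dots,u_K$. If $\|u_i-u_j\|\le2\epsilon$ for some $i\ne j$, the attacker moves both states to their midpoint and then stops. The two inputs receive equal scores, which is impossible. Hence
\[
4\epsilon^2\binom K2<\sum_{i<j}\|u_i-u_j\|^2=K\sum_i\|u_i\|^2-\Big\|\sum_iu_i\Big\|^2\le K^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bool}]
Apply Lemma~\ref{lem:local} with $\gamma$ and $\rho=2^{-8/\gamma}$. Each level has $n$ gates, and the first computes $X_1(a)$ exactly. For $t<T-1$, gate $S$ of level $t+1$ runs the algorithm for $X_{t+1}(a)_S$, with $\mu\in\{\pm1\}^n$ the corrupted previous level. An output $0$ is changed to $1$. All $n$ gates of the last level run the algorithm for the first coordinate of $e_{g(a)}$ and report the result as a sign. Give the gates independent coins.

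Fix $t$, $a$ and $\mu$ with $\cor(\mu,Q_t(a))\ge\gamma$. The gates of level $t+1$ err independently, each with probability at most $\rho$. The probability that at least $\gamma n/2$ of them err is at most $2^n\rho^{\gamma n/2}=2^{-3n}$. There are at most $2^{2n}$ pairs $(a,\mu)$. So the coins of each level can be fixed to work for all pairs.

By induction, each level has fewer than $\gamma n/2$ errors before the attack. After the attack it has fewer than $(1/2-\gamma/2)n$ errors, so its correlation with the correct word is at least $\gamma$. In the last level, the majority is correct.
\end{proof}

\end{document}
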